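# The Penalized Knapsack Problem with $\ell_q$ penalties: a complexity dichotomy under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 0–1 knapsack problem in which the $\ell_q$ norm of the penalties of the packed items is subtracted from their total profit. The case $q=1$ is the ordinary knapsack problem, $q=\infty$ is the Penalized Knapsack Problem, and $q=2$ is the mean–risk knapsack problem. Let $N$ be the size of an instance whose capacity is written in unary and whose profits and penalties are written in binary. For $q=1$ and $q=\infty$, dynamic programming is polynomial in $N$. We prove that, under the Exponential Time Hypothesis (ETH), every fixed rational $q>1$ requires time $N^{\Omega(\log\log\log N)}$. For integer $q\ge2$ a classical method takes time $N^{O(\log N)}$, so under ETH the problem with unary capacity is neither polynomially solvable nor NP-hard. The same conditional lower bound holds for the chance-constrained knapsack problem with independent normal weights and unary profits.

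## 1. Introduction

In the 0–1 Penalized Knapsack Problem (PKP) of Ceselli and Righini [8], every item carries a penalty besides its profit and weight, and the largest penalty in the knapsack is deducted from the profit. The deduction is thus the $\ell_\infty$ norm of the packed penalties. Deducting their $\ell_1$ norm gives back the ordinary Knapsack Problem (KP). This paper concerns the norms in between. We call the problem with an $\ell_q$ deduction $q$-PKP.

These problems model uncertain profits. The objective of $q$-PKP is the worst-case profit when the vector of scaled deviations ranges over the unit ball of the dual norm. PKP is the budgeted model of Bertsimas and Sim [4] with budget one. The problem $2$-PKP is the model with uncorrelated ellipsoidal uncertainty surveyed in [6]. Equivalently, it maximizes the mean minus the standard deviation of a sum of independent profits. Norms also occur in the capacity constraint, notably in chance-constrained problems, and approximation schemes for such variants are given in [2, 11].

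All these problems contain KP, so the question is whether they are also as easy as KP when the capacity $c$ is small. Della Croce, Pferschy and Scatamacchia [9] answered it for PKP. After sorting the $n$ items, $O(nc)$ operations suffice, however large the profits and penalties are. For integer $q\geq 2$, one can enumerate the vertices of a planar projection of the feasible set, as Nikolova et al. [15] do for stochastic shortest paths. By an argument of Gusfield [12], this takes about $c^{\log n}$ steps. For paths, superpolynomially many vertices can occur [7, 10, 14]. Such bounds only limit enumeration methods, and their constructions rely on the structure of a graph, whereas a knapsack has a single constraint. The conditional lower bounds inherited from KP, such as [1], are only polynomial in $c$.

We show that the tractability found in [9] is exceptional. Assuming the Exponential Time Hypothesis (ETH), we prove the following.

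- For fixed rational $q\ge1$ or $q=\infty$, $q$-PKP can be solved in time polynomial in $n$, $c$ and the encoding length of the other data **if and only if $q\in\{1,\infty\}$** (Theorems 9 and 10).
- For integer $q\ge2$, the decision version with unary capacity lies in NP but is neither in P nor NP-hard (Theorem 10).
- The chance-constrained knapsack problem with independent normal weights cannot be solved in time polynomial in the total profit and the input length (Theorem 11).

All three statements rest on one unconditional reduction. It turns a 3-SAT formula with $\nu$ variables into a $q$-PKP instance in which both $n$ and $c$ are $2^{O(\nu/\log\log\nu)}$. The usual reductions to knapsack problems spend one digit of the capacity on each consistency test. Here an unbounded number of tests share each digit, and the curvature of the norm tells them apart.

Section 2 fixes the notation and Section 3 records the upper bounds. Section 4 develops the reduction, Section 5 derives the hardness results, and Section 6 lists what remains open.

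## 2. Notation and problem formulation

An instance consists of a capacity $c$ and $n$ items. Item $j$ has an integer weight $w_j$ with $1\le w_j\le c$, and a profit $p_j$ and a penalty $\pi_j$ that are non-negative integers. For an item set $S$ we write $w(S)=\sum_{j\in S}w_j$, and likewise for other item data. For a fixed $q$ the problem reads

$$
(q\text{-PKP})\qquad \text{maximize }\ z(S)=p(S)-\|\pi_S\|_q\qquad\text{subject to }\ w(S)\le c,
$$

where $\|\pi_S\|_q=(\sum_{j\in S}\pi_j^q)^{1/q}$ and $\|\pi_S\|_\infty=\max_{j\in S}\pi_j$. The empty set has value $0$.

Solving the problem means returning an optimal set, whose value is denoted by $z^*$. The decision version asks whether $z^*\ge z_0$ for a given integer $z_0$. Let $P$ be the largest profit or penalty, and put

$$N=n+c+\lceil\log(P+1)\rceil .$$

Up to a polynomial, $N$ is the input length when weights and capacity are written in unary. Logarithms are binary unless a base is shown.

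We use ETH [13] in the following form: there is a constant $\delta_0>0$ such that no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$. Formulas have no repeated clauses, so they have $O(\nu^3)$ clauses. All algorithms below are deterministic.

## 3. Generalities and basic algorithms

The two propositions of this section use known techniques. They show how far a lower bound can possibly go. Note that for fixed integer $q$, numbers of the form $p-b^{1/q}$ with integers $p$ and $b\ge0$ are algebraic of bounded degree. They can therefore be compared exactly in polynomial time.

**Proposition 1.** *For $q\in\{1,\infty\}$, $q$-PKP is solvable in time polynomial in $N$. For every fixed integer $q\ge 2$, it is solvable in time polynomial in $n$, $c$ and $P$.*

*Proof.* The case $q=1$ is KP with profits $p_j-\pi_j$. For $q=\infty$, an algorithm with $O(nc+n\log n)$ operations is given in [9]. For integer $q$, add the items one at a time, and store the least value of $\sum_{j\in S}\pi_j^q$ for each pair $(w(S),p(S))$. ∎

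The next bound is the halving argument of [12], used as in [15].

**Proposition 2.** *For every fixed integer $q\ge2$, $q$-PKP is solvable in time $N^{O(\log N)}$.*

*Proof.* Put $b_j=\pi_j^q$. For an item set $J$ and $0\le d\le c$, let $F(J,d)$ be the convex hull of the points $(p(S),b(S))$ with $S\subseteq J$ and $w(S)=d$. The function $(p,b)\mapsto p-b^{1/q}$ is convex. Hence the optimum is attained at a vertex of some $F(\{1,\dots,n\},d)$.

If $J$ is split into halves $J_1$ and $J_2$, then $F(J,d)$ is the convex hull of the Minkowski sums $F(J_1,e)+F(J_2,d-e)$ for $0\le e\le d$. A Minkowski sum of two polygons has at most as many vertices as the two together. By induction, every polygon in this recursion has at most $(2c+2)^{\lceil\log n\rceil}$ vertices. We compute all of them, storing an item set with each vertex, and return the best vertex. ∎

## 4. A reduction with small capacity

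### 4.1 Overview

Fix a rational $q>1$. The input is a 3-SAT formula $\varphi$ with $\nu\ge2$ variables and an integer $L\ge2$. We aim at an instance in which $n$ and $c$ are $2^{O(\nu/L)}$, up to factors depending only on $L$.

On a short interval, the $q$-th root is very close to a concave parabola. It will therefore suffice to construct additive functions $\alpha$ and $\beta$ such that $\alpha(S)\ge\beta(S)^2$ whenever $w(S)=c$, with equality exactly when $S$ describes a satisfying assignment.

A single item can describe only $O(\nu/L)$ bits, so the assignment is spread over overlapping partial copies. The square $\beta(S)^2$ then contains products of data that no item holds together. We store the data as polynomials and compute these products by evaluation and interpolation. Each evaluation is delegated to one item, and the capacity constraint should test that this item uses the right value.

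There are $L$ times more tests than the capacity has digits, so we add up $L$ tests in each digit. An error in one test can then be offset by errors in later tests. We charge the items involved in the later tests exactly what the first error would gain. They can compute this charge only if they hold enough of the earlier data. Step 1 arranges the tests so that a small part of the data is always enough.

Some ingredients are borrowed. Extracting many products from one square of a number with widely separated digits goes back to Pardalos and Vavasis [16]. Multiplying shared data through polynomial evaluations, and the use of symmetric bivariate polynomials, are familiar from cryptography [3, 5].

### 4.2 Step 1: Cells and closed sets

Let $\Sigma$ be an alphabet with $m=2L\cdot9^L$ letters. A *label* is a string of length $3^{L-1}$ over $\Sigma$, and a *word* is a string of length $3^L$. There are

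$$D=m^{3^{L-1}}$$

labels and $D^3$ words. We identify the labels with the integers $1,\dots,D$. Note that $D$ is even and $D\ge L$.

For a *level* $\ell\in\{1,\dots,L\}$, cut a word or label into consecutive substrings of length $3^{\ell-1}$, called its *$\ell$-pieces*. From a word $x$ we form three labels:

- $g_\ell(x)$ is the concatenation of its $\ell$-pieces number $1,4,7,\dots$;
- $h_\ell(x)$ is the concatenation of its $\ell$-pieces number $2,5,8,\dots$;
- $a_\ell(x)$ is the concatenation of its $\ell$-pieces number $3,6,9,\dots$.

For each $\ell$, this is a bijection between words and triples of labels.

A *cell* is a triple $(\ell,g,h)$ consisting of a level and two labels. The $D$ cells with the same $(\ell,g)$ form a *block*. We number the cells lexicographically from $1$ to $T=LD^2$. Thus the cells of a block are consecutive, and lower levels come first.

Put $i_\ell(x)=(\ell,g_\ell(x),h_\ell(x))$. Then

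$$(\ell,x)\longmapsto\big(i_\ell(x),\,a_\ell(x)\big)\tag{1}$$

is a bijection onto the pairs consisting of a cell and a label. Each pair $(\ell,x)$ will be a test, and the $L$ tests with the same word $x$ will share a digit.

Let $R(\ell,x)$ be the following set of cells:

$$R(\ell,x)=\{(\ell,g_\ell(x),h): 1\le h\le D\}\ \cup\ \{(\ell',g,a_\ell(x)):\ \ell'\le\ell,\ 1\le g\le D\}.$$

A set $K$ of cells is *closed* if

$$i_{\ell'}(x)\in K\ \text{ and }\ \ell<\ell'\quad\Longrightarrow\quad R(\ell,x)\subseteq K .$$

A union of closed sets is closed.

**Proposition 3.** *For every word $y$ there is an explicit closed set $K(y)$ of at most $D^2$ cells that contains $R(\ell,y)$ for all $\ell$.*

*Proof.* Call a label *$\ell$-related* if one of its $\ell$-pieces equals some $\ell$-piece of $y$, not necessarily in the same position. An $\ell$-related label is also $\ell'$-related for every $\ell'\le\ell$. Define

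$$K(y)=\{(\ell,g,h):\ g\text{ or }h\text{ is }\ell\text{-related}\}.$$

If $g_\ell(x)$ and $a_\ell(x)$ are both $\ell$-related, then $R(\ell,x)\subseteq K(y)$. In particular, this holds for $x=y$.

Now let $i_{\ell'}(x)\in K(y)$ and $\ell<\ell'$. Some $\ell'$-piece of $x$ equals an $\ell'$-piece of $y$. It consists of at least three consecutive $\ell$-pieces of $x$, each of which equals an $\ell$-piece of $y$. Three consecutive pieces are distributed over all three labels $g_\ell(x)$, $h_\ell(x)$ and $a_\ell(x)$, so all three are $\ell$-related. Hence $R(\ell,x)\subseteq K(y)$, and $K(y)$ is closed.

Finally, if $(\ell,g,h)\in K(y)$, then one of the $2\cdot3^{L-1}$ letters of $g$ and $h$ occurs in $y$. The word $y$ has at most $3^L$ distinct letters. The fraction of such pairs $(g,h)$ is therefore at most $2\cdot3^{L-1}\cdot3^L/m\le1/L$. Summing over the $L$ levels gives $|K(y)|\le D^2$. ∎

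### 4.3 Step 2: Encoding assignments by items

Put

$$E=D/2,\qquad k=\Big\lceil\frac{8\nu}{LD^3}\Big\rceil,\qquad H=2^kD^D .$$

Let $\mathcal U$ be the set of polynomials of degree less than $E$ with coefficients in $\{0,\dots,H-1\}$. The map $u\mapsto u(H)$ is injective on $\mathcal U$. Moreover, $0\le u(a)\le H^2$ for all $u\in\mathcal U$ and all labels $a$.

Each block stores a symmetric polynomial

$$U(\xi,\zeta)=\sum_{0\le e,f<E}U_{ef}\,\xi^e\zeta^f,\qquad U_{ef}=U_{fe}\in\{0,\dots,2^k-1\}.$$

This provides $kE(E+1)/2\ge kD^2/8$ free bits per block, and hence at least $\nu$ bits in the $LD$ blocks together. We assign a separate bit to each variable of $\varphi$.

Suppose that every cell $(\ell,g,h)$ of a block is filled with a polynomial $u_{(\ell,g,h)}\in\mathcal U$. The filling is *valid* if there is a polynomial $U$ as above with $u_{(\ell,g,h)}(\zeta)=U(h,\zeta)$ for all labels $h$. Every $U$ gives a valid filling, because the coefficients of $U(h,\cdot)$ are smaller than $H$. Conversely, a valid filling determines $U$ by interpolation. By symmetry, a valid filling satisfies

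$$u_{(\ell,g,h)}(a)=u_{(\ell,g,a)}(h)\qquad\text{for all labels }a,h.\tag{2}$$

So the single cell $(\ell,g,a)$ reveals the value at $a$ of every cell in its block.

The items are divided into $s=D^9$ *classes*, one for each triple of words $t=(y_1,y_2,y_3)$. Class $t$ is responsible for the closed set

$$K_t=K(y_1)\cup K(y_2)\cup K(y_3),\qquad |K_t|\le3D^2 .$$

It contains one item for every map $K_t\to\mathcal U$ with the following two properties.

1. Every block contained in $K_t$ is filled validly.
2. Every clause whose variables are all stored in blocks contained in $K_t$ is satisfied.

The block $(\ell,g)$ is contained in $K(y)$ whenever $g_\ell(y)=g$. Hence any three blocks are contained in a common set $K_t$. In particular, the number $n_i$ of classes $t$ with $i\in K_t$ satisfies $1\le n_i\le s$ for every cell $i$.

A *selection* is a set consisting of one item from each class. Given a selection, let $u_i^t$ be the polynomial that the item of class $t$ assigns to the cell $i\in K_t$. Cell $i$ is *unanimous* if its $n_i$ polynomials $u_i^t$ coincide. The selection is unanimous if all cells are.

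**Proposition 4.** *A unanimous selection exists if and only if $\varphi$ is satisfiable.*

*Proof.* Store a satisfying assignment in the blocks, with unused bits set to zero. The restriction of the resulting filling to $K_t$ is an item of class $t$, and these items form a unanimous selection.

Conversely, a unanimous selection defines one filling of all cells. Each block lies in some $K_t$ and is therefore valid, so the filling defines an assignment. The at most three blocks of a clause also lie in a common $K_t$, so every clause is satisfied. ∎

### 4.4 Step 3: Placing the unanimous selections on a parabola

All quantities in this subsection are functions of a selection. We call such a function *additive* if it is a sum of terms each depending on the item of one class only. An additive function has the form $\sum_{j\in S}f_j$, where $f_j$ collects the terms belonging to item $j$.

**Convention.** In any expression indexed by a pair $(\ell,x)$, we abbreviate $i=i_\ell(x)$ and $a=a_\ell(x)$.

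#### 4.4.1 The tests

For every cell $i$, let

$$\bar u_i=\frac1{n_i}\sum_{t:\,i\in K_t}u_i^t$$

be the average of its polynomials. For a word $x$, let $t(x)$ be the class $(x,x,x)$. By Proposition 3, $i_\ell(x)\in R(\ell,x)\subseteq K_{t(x)}$ for all $\ell$. Define the *defect*

$$d_{\ell,x}=\bar u_i(a)-u_i^{t(x)}(a).$$

It vanishes if cell $i$ is unanimous. It is also additive, since

$$d_{\ell,x}=\sum_{t:\,i\in K_t}d^t_{\ell,x},\qquad d^t_{\ell,x}=\Big(\frac1{n_i}-[t=t(x)]\Big)\,u_i^t(a).$$

Here $[t=t(x)]$ is $1$ if $t=t(x)$ and $0$ otherwise. A selection is *balanced* if

$$\sum_{\ell=1}^Ld_{\ell,x}=0\qquad\text{for every word }x.\tag{3}$$

These are only $D^3$ equations for $LD^3$ defects. Every unanimous selection is balanced.

#### 4.4.2 The functions $\alpha$ and $\beta$

Put

$$\Gamma=2LsDT^2H^{D+4},\qquad\varepsilon=\frac1{2s^2\Gamma},\qquad Y_i=\varepsilon^{3^i}\quad(i=1,\dots,T).$$

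Thus $Y_i\le\varepsilon$, and $Y_{i'}\le Y_i^3\le\varepsilon Y_i^2$ whenever $i'>i$. The first additive function is

$$\beta=\sum_{i=1}^TY_i\,\bar u_i(H).$$

To expand its square we use Lagrange interpolation. Every polynomial $f$ of degree less than $D$ satisfies $f(H)=\sum_{a=1}^D\lambda_af(a)$, where

$$\lambda_a=\prod_{b\ne a}\frac{H-b}{a-b}=(-1)^{D-a}\binom{H-1}{a-1}\binom{H-a-1}{D-a}.$$

These coefficients are integers with $|\lambda_a|\le H^D$. We apply the formula to the products $\bar u_i\bar u_{i'}$, which have degree at most $2E-2<D$. With the bijection (1) this gives

$$\beta^2=\sum_{i=1}^TY_i^2\,\bar u_i(H)^2+2\sum_{\ell,x}Y_i\,\bar u_i(a)\,\mu_{\ell,x},\qquad\text{where }\ \mu_{\ell,x}=\lambda_a\sum_{i'<i}Y_{i'}\,\bar u_{i'}(a).\tag{4}$$

Any class $t$ with $R(\ell,x)\subseteq K_t$ can estimate $\mu_{\ell,x}$ from its own item. Its *estimate* $\mu^t_{\ell,x}$ is obtained from the definition of $\mu_{\ell,x}$ by replacing each $\bar u_{i'}(a)$ as follows:

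- if $i'$ lies in the block of $i$, use $u^t_{i'}(a)$;
- if $i'=(\ell',g',h')$ lies in an earlier block, use $u^t_{(\ell',g',a)}(h')$.

All cells read in this way belong to $R(\ell,x)$ and precede $i$.

Now define

$$G_{\ell,x}=u_i^{t(x)}(a)\,\mu^{t(x)}_{\ell,x}-\sum_{\ell'>\ell}\ \ \sum_{t:\ i_{\ell'}(x)\in K_t}d^t_{\ell',x}\,\mu^t_{\ell,x}.$$

The double sum is the charge announced in the overview. Each estimate in it is defined because the sets $K_t$ are closed. The second function is

$$\alpha=\sum_{i=1}^T\frac{Y_i^2}{n_i}\sum_{t:\,i\in K_t}u_i^t(H)^2+2\sum_{\ell,x}Y_i\,G_{\ell,x}.\tag{5}$$

Both factors of every product in $G_{\ell,x}$ belong to the same class. Hence $\alpha$ is additive.

**Theorem 5.** *Every balanced selection satisfies $\alpha\ge\beta^2$. Equality holds if and only if the selection is unanimous.*

*Proof.* Subtracting (4) from (5) yields

$$\alpha-\beta^2=\sum_{i=1}^TY_i^2V_i+2\sum_{\ell,x}Y_i\,\rho_{\ell,x},\tag{6}$$

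where

$$V_i=\frac1{n_i}\sum_{t:\,i\in K_t}u_i^t(H)^2-\bar u_i(H)^2,\qquad\rho_{\ell,x}=G_{\ell,x}-\bar u_i(a)\,\mu_{\ell,x}.$$

We establish three facts.

*(a) $V_i=0$ if cell $i$ is unanimous, and $V_i\ge1/s^2$ otherwise.*

The number $V_i$ is the variance of the $n_i$ integers $u_i^t(H)$, so

$$V_i=\frac1{2n_i^2}\sum_{t,t'}\big(u_i^t(H)-u_i^{t'}(H)\big)^2 .$$

If $i$ is not unanimous, two of these integers differ, because evaluation at $H$ is injective on $\mathcal U$. The sum is then at least $2$, and $n_i\le s$.

*(b) If all cells preceding $i=i_\ell(x)$ are unanimous, then $\rho_{\ell,x}=0$.*

Consider a block preceding the block of $i$. All its cells are unanimous. Their common filling is valid, since some $K_t$ contains the whole block. Hence (2) holds for it. The cells that precede $i$ in its own block are unanimous as well. Therefore every estimate $\mu^t_{\ell,x}$ equals $\mu_{\ell,x}$, and

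$$\rho_{\ell,x}=\mu_{\ell,x}\Big(u_i^{t(x)}(a)-\bar u_i(a)-\sum_{\ell'>\ell}d_{\ell',x}\Big)=-\mu_{\ell,x}\sum_{\ell'\ge\ell}d_{\ell',x}=\mu_{\ell,x}\sum_{\ell'<\ell}d_{\ell',x}.$$

The last equality is (3). For $\ell'<\ell$, the cell $i_{\ell'}(x)$ precedes $i$ and is thus unanimous. So $d_{\ell',x}=0$, which proves (b). Note that cell $i$ itself need not be unanimous.

*(c) $2\sum_{\ell,x}|\rho_{\ell,x}|\le\Gamma$.*

The numbers $u_i^t(a)$, $\bar u_i(a)$ and $d^t_{\ell,x}$ have absolute value at most $H^2$. Each $\mu_{\ell,x}$ and each estimate has absolute value at most $TH^{D+2}$. Thus $\rho_{\ell,x}$ is a sum of at most $2+(L-1)s\le Ls$ terms, each of absolute value at most $TH^{D+4}$. There are $TD$ pairs $(\ell,x)$, and (c) follows.

If the selection is unanimous, (a) and (b) show that (6) is zero. Otherwise let $i^*$ be the first cell that is not unanimous. By (b), $\rho_{\ell,x}=0$ whenever $i_\ell(x)\le i^*$. Every other $\rho_{\ell,x}$ carries in (6) a factor $Y_i\le\varepsilon Y_{i^*}^2$. By (a) and (c),

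$$\alpha-\beta^2\ \ge\ Y_{i^*}^2\Big(\frac1{s^2}-\varepsilon\Gamma\Big)=\frac{Y_{i^*}^2}{2s^2}>0.\qquad∎$$

#### 4.4.3 Clearing denominators

Put $\Omega=s!\,\varepsilon^{-3^T}$. The numbers $1/\varepsilon$ and $\lambda_a$ are integers, and every $n_i$ divides $s!$. Hence the additive functions $\Omega^2\alpha$ and $\Omega\beta$ have integer item coefficients, which we denote by $\alpha_j$ and $\beta_j$. By Theorem 5, every balanced selection $S$ satisfies

$$\alpha(S)-\beta(S)^2=0\ \text{ if $S$ is unanimous},\qquad\alpha(S)-\beta(S)^2\ge1\ \text{ otherwise}.\tag{7}$$

Similarly, for each word $x$ the additive function $s!\sum_\ell d_{\ell,x}$ has integer item coefficients $v_{j,x}$. They satisfy $|v_{j,x}|\le B$, where $B=s!\,LH^2$.

### 4.5 Step 4: Weights and penalties

Number the words $1,\dots,D^3$ and the classes $1,\dots,s$. Put $Q=2sB+1$ and $Z=Q^{D^3}(s+1)^s$. An item $j$ of class $t$ receives the weight

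$$w_j=Z+Q^{D^3}(s+1)^{t-1}+\sum_{x=1}^{D^3}Q^{x-1}(v_{j,x}+B),$$

and the capacity is

$$c=sZ+Q^{D^3}\sum_{t=1}^s(s+1)^{t-1}+sB\sum_{x=1}^{D^3}Q^{x-1}.$$

**Proposition 6.** *An item set $S$ has weight exactly $c$ if and only if it is a balanced selection.*

*Proof.* Read the numbers in a mixed radix system with $D^3$ digits in base $Q$, then $s$ digits in base $s+1$, and a leading digit of unit $Z$. We have $w_j\ge Z$ and $c<(s+1)Z$. So a set of weight $c$ has at most $s$ items, as does a selection.

When at most $s$ weights are added, no carry occurs, because the digit sums are at most $2sB<Q$ and $s<s+1$, respectively. Hence $w(S)=c$ if and only if all digits agree. This says that $S$ has one item of each class and that $\sum_{j\in S}v_{j,x}=0$ for all $x$. ∎

It remains to produce the square in (7) from the norm. Write $r=1/q=r_1/r_2$ with integers $0<r_1<r_2$, and let $\theta=r(1-r)/2$. Put

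$$A=s+\sum_j|\beta_j|,\qquad\tau=\frac1{48A^3},\qquad\Pi=\frac{64\,s\,r_2^2}{\tau^2},\qquad\gamma=\theta\tau^2\Pi=32\,s\,r_1(r_2-r_1).$$

Both $\Pi$ and $\gamma$ are integers, and $32s\le\gamma\le\Pi$. Define

$$\pi_j=\Big\lfloor\Pi\Big(\frac1s+\tau\beta_j\Big)^{r}\Big\rfloor,\qquad p'_j=r\tau\Pi\,\beta_j-\gamma\,\alpha_j .$$

Since $|\tau\beta_j|\le1/s$, the penalties are well defined and satisfy $0\le\pi_j\le\Pi$. The numbers $p'_j$ are integers.

**Proposition 7.** *Every selection $S$ satisfies*

$$\Big|\ \|\pi_S\|_q-p'(S)-\Pi-\gamma\big(\alpha(S)-\beta(S)^2\big)\Big|\le\frac\gamma4 .$$

*Proof.* The set $S$ has $s$ items. Without rounding, its norm would be exactly $\Pi(1+\tau\beta(S))^r$. By the triangle inequality, rounding changes the norm by at most $s\le\gamma/32$.

For $|\xi|\le1/2$, the third derivative of $(1+\xi)^r$ has absolute value at most $16r(1-r)=32\theta$. Taylor's theorem gives

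$$\big|(1+\xi)^r-1-r\xi+\theta\xi^2\big|\le6\theta|\xi|^3 .$$

Take $\xi=\tau\beta(S)$, so that $|\xi|\le\tau A\le1/2$. Then $\Pi(1+\xi)^r$ differs from

$$\Pi+r\tau\Pi\,\beta(S)-\gamma\,\beta(S)^2$$

by at most $6\theta\tau^3A^3\Pi=\gamma/8$. Subtracting $p'(S)$ proves the claim, as $\gamma/32+\gamma/8<\gamma/4$. ∎

This is the only step that uses the restriction $1<q<\infty$. The curvature $\theta$ vanishes precisely at $q=1$ and $q=\infty$.

## 5. Hardness results

We first complete the reduction, which needs no complexity assumption.

**Theorem 8.** *For every fixed rational $q>1$ there are a constant $C$ and an algorithm with the following properties. Given a 3-SAT formula $\varphi$ with $\nu\ge2$ variables and an integer $L\ge2$, let $D=(2L\cdot9^L)^{3^{L-1}}$. In time $\nu^C2^{C(\nu/L+D^{13})}$, the algorithm outputs a $q$-PKP instance and an integer $z_0$ such that:*

1. *$n,c\le2^{C(\nu/L+D^{13})}$ and $\log P\le\nu\,2^{CD^3}$;*
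2. *$p_j\ge\pi_j$ for all items $j$;*
3. *$z^*\ge z_0+1$ if $\varphi$ is satisfiable, and $z^*\le z_0-1$ otherwise.*

*Proof.* Take the items, weights, penalties and capacity of Section 4, and set

$$M=2\Pi+\sum_j|p'_j|,\qquad p_j=Mw_j+p'_j,\qquad z_0=Mc-\Pi-\gamma/2 .$$

Then $p_j\ge2\Pi\ge\pi_j$, which is property 2.

For property 3, consider a feasible set $S$. If $w(S)<c$, then

$$z(S)\le M(c-1)+\sum_j|p'_j|=Mc-2\Pi\le z_0-1 .$$

If $w(S)=c$, then $S$ is a balanced selection by Proposition 6. By Proposition 7, $z(S)$ is within $\gamma/4$ of

$$Mc-\Pi-\gamma\big(\alpha(S)-\beta(S)^2\big).$$

By (7), $z(S)\ge z_0+\gamma/4$ if $S$ is unanimous, and $z(S)\le z_0-\gamma/4$ otherwise. Every unanimous selection is balanced and hence has weight $c$. Proposition 4 now gives property 3.

For the sizes, recall that $\log H=k+D\log D$ and $kD^3\le8\nu/L+D^3$. Each class has at most $|\mathcal U|^{3D^2}=H^{3D^3/2}$ items, so

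$$\log n=O(D^3\log H)=O(\nu/L+D^5).$$

Next, $\log Q=O(s\log s+\log H)$ with $s=D^9$, so

$$\log c=O(D^3\log Q+s\log s)=O(\nu/L+D^{13}).$$

Before scaling, the item coefficients of $\alpha$ and $\beta$ have absolute value $H^{O(D)}$. Moreover, $\log(1/\varepsilon)=O(D\log H)$ and $T\le D^3$, so $\log\Omega\le\nu\,2^{O(D^3)}$. The same bound on the encoding length follows in turn for $\alpha_j$, $\beta_j$, $A$, $\Pi$, $\pi_j$, $M$ and $p_j$. This proves property 1.

To list the items of class $t$, enumerate all maps $K_t\to\mathcal U$, test validity by interpolation, and check the clauses. The data of each item are computed by rational arithmetic and one integer root of fixed order. This fits within the stated time. ∎

**Theorem 9.** *Assume ETH and fix a rational $q>1$.*

1. *There is a constant $\eta>0$ such that $q$-PKP cannot be solved in time $O(N^{\eta\log\log\log N})$.*
2. *For every constant $\omega\geq1$ there is a constant $\delta>0$ such that $q$-PKP cannot be solved in time $O((nc)^\omega P^\delta)$.*

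*Both statements also hold for the decision version, and they hold even if $p_j\ge\pi_j$ for all $j$.*

*Proof.* By Theorem 8, the decision version decides $\varphi$. So does an optimal set, since by the proof of Theorem 8 it is a unanimous selection exactly when $\varphi$ is satisfiable.

For statement 1, let $\nu$ be large and choose $L=\lfloor\frac12\log_3\log\nu\rfloor$. Then $3^L\le\sqrt{\log\nu}$, so

$$\log D=O\big(\sqrt{\log\nu}\,\log\log\nu\big)\qquad\text{and hence}\qquad D=\nu^{o(1)} .$$

Both $N$ and the time of the reduction are therefore at most $2^{C'\nu/\log\log\nu}$ for a constant $C'$. In particular, $\log\log\log N\le\log\log\nu$ for large $\nu$, and

$$N^{\eta\log\log\log N}\le2^{\eta C'\nu}.$$

For $\eta=\delta_0/(2C')$, an algorithm with this running time contradicts ETH.

For statement 2, choose a constant $L\ge 2$ with $2\omega C/L\le\delta_0/2$. Then $D$ is constant, and we choose $\delta>0$ with $\delta\,2^{CD^3}\le\delta_0/4$. We obtain $(nc)^\omega P^\delta=O(2^{3\delta_0\nu/4})$, and the reduction runs within the same bound. This again contradicts ETH. ∎

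The condition $p_j\ge\pi_j$ is one of those under which PKP has a fully polynomial approximation scheme [9]. It makes the objective non-negative on every item set. Theorem 9 therefore does not come from the difficulty of deciding the sign of the objective, on which the inapproximability result of [9] is based.

Together with Section 3, we obtain the dichotomy.

**Theorem 10.** *Assume ETH.*

1. *Let $q\ge1$ be a fixed rational number or $q=\infty$. Then $q$-PKP is solvable in time polynomial in $N$ if and only if $q\in\{1,\infty\}$.*
2. *For every fixed integer $q\ge2$, the decision version of $q$-PKP with unary capacity belongs to NP, does not belong to P, and is not NP-hard.*

*Proof.* Statement 1 follows from Proposition 1 and Theorem 9.

For statement 2, the inequality $z(S)\ge z_0$ is equivalent to $p(S)\ge z_0$ together with $(p(S)-z_0)^q\ge\sum_{j\in S}\pi_j^q$. So the problem is in NP. It is not in P by Theorem 9. If it were NP-hard, Proposition 2 would decide 3-SAT in time $\nu^{O(\log\nu)}$, contrary to ETH. ∎

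Finally we move the norm into the constraint. Suppose that the weights are independent normal variables with rational means $e_j$ and standard deviations $\sigma_j$. The packed items must fit into a capacity $c'$ with probability at least $\Phi(\kappa)$, where $\Phi$ is the standard normal distribution function. This is the chance-constrained knapsack problem (see [11]):

$$\text{maximize }\ f(S)\qquad\text{subject to }\ e(S)+\kappa\|\sigma_S\|_2\le c',$$

with positive integer profits $f_j$. Let $N'$ be the sum of $n$, the total profit, and the binary encoding length of the data. For $\kappa=0$, dynamic programming by profits is polynomial in $N'$.

**Theorem 11.** *Assume ETH and fix a rational $\kappa>0$. There is a constant $\eta>0$ such that the chance-constrained knapsack problem cannot be solved in time $O\big((N')^{\eta\log\log\log N'}\big)$.*

*Proof.* Take the construction of Theorem 8 with $q=2$, and set

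$$f_j=w_j,\qquad e_j=Mw_j-p'_j>0,\qquad\sigma_j=\pi_j/\kappa,\qquad c'=Mc+\Pi+\gamma/2 .$$

A set with $f(S)>c$ is infeasible, because

$$e(S)\ge M(c+1)-\sum_j|p'_j|=Mc+2\Pi>c' .$$

The sets with $f(S)=c$ are the balanced selections. For such a set, Proposition 7 shows that $e(S)+\kappa\|\sigma_S\|_2$ is within $\gamma/4$ of

$$Mc+\Pi+\gamma\big(\alpha(S)-\beta(S)^2\big).$$

By (7), the set is feasible exactly when it is unanimous. Hence the optimal profit equals $c$ if and only if $\varphi$ is satisfiable. The total profit is at most $nc$, so the choice of $L$ in the proof of Theorem 9(1) completes the argument. ∎

## 6. Conclusions

Among the $\ell_q$ norms with rational or infinite $q$, and assuming ETH, only the sum and the maximum can be deducted from a knapsack objective without losing solvability in time polynomial in the capacity and the input length. For the Euclidean norm, unary capacity gives a natural problem that lies, under ETH, strictly between polynomial time and NP-hardness.

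The results concern exact optimization with profits and penalties in binary. By Proposition 1, large numbers are necessary for integer $q$. Two questions remain open. The first is the true exponent, which for integer $q\ge2$ we have only placed between $\Omega(\log\log\log N)$, under ETH, and $O(\log N)$. The triple logarithm comes from the doubly exponential value of $D$ in Step 1, so a more economical family of closed sets would improve it. The second is to characterize all symmetric norms that behave like the maximum.
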